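# On the number of message-passing rounds needed by local feature map transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many rounds of message passing are needed to compute a function that depends only on a small neighborhood of a node. The setting is the language MPLang of Geerts, Steegmans and Van den Bussche, with real features and arbitrary continuous activation functions. For functions of radius two there is no bound at all. For every $m\ge2$, some such function is computed in $m$ rounds with ReLU, but cannot even be approximated in fewer rounds, whatever the width and the activation functions. For functions of radius one, in contrast, any number of rounds can be replaced by a single round with no more aggregations, up to any accuracy and any degree bound. Our method also shows that MPLang cannot express the maximum over the neighbors, which settles a question left open when the language was introduced.

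## 1 Introduction

A common rule for choosing the number of layers of a message-passing neural network (MPNN) [8] is to match the distance over which information has to travel. One half of this rule is a theorem: after $r$ rounds, the value of a node depends only on its neighborhood of radius $r$. The other half says that a task of radius $r$ has no use for more than $r$ rounds. This is true when features come from a finite set and activation functions are unrestricted. We investigate whether it is true for real features.

The framework of Geerts, Steegmans and Van den Bussche [7] allows us to make this precise. They view an MPNN as a *global feature map transformer* (GFMT), which acts on all graphs at once. Their language MPLang builds GFMTs from affine operations, arbitrary continuous activation functions, and an operator $\lozenge$ that sums over the neighbors. A GFMT has a *radius*, which says how far it looks. An expression has a *depth*, the nesting depth of $\lozenge$, which counts rounds of communication and ignores computation inside a node.

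Our question is then: *if a GFMT of radius $r$ is expressible in MPLang, what depth does it need?* Extra rounds might help because graphs are undirected. A node can send what it has learned back to its neighbors, who can then choose better messages. We obtain the following answers.

1. At radius two, no depth suffices. For every $m\ge2$, there is a ReLU expression of radius two and depth $m$, with values in $[0,1]$, from which every expression of smaller depth is at distance at least $1/2$. This holds already on stars with features in $[-1,1]$. On graphs of degree at most $p$, giving up a single round raises the number of aggregations from $m$ to $\Omega(p^{1/m})$ (Theorem 4.1).

2. At radius one, there is no such trade-off. Over a compact, path-connected feature domain, whatever $k$ aggregations compute or approximate on all graphs, at any depth, $k$ aggregations approximate at depth one, for every degree bound (Theorem 5.1). Without a degree bound, depth three can be necessary (Proposition 6.2).

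3. The maximum over the neighbors, which has radius one, is not expressible at any depth (Theorem 6.1). This answers the closing question of [7].

The lower bounds assume no bound on precision and no regularity beyond continuity.

After reviewing related work in Section 2, we fix the definitions in Section 3. The three answers are proved in Sections 4, 5 and 6, and Section 7 lists what remains open. We use standard facts from topology and convexity.

## 2 Related work

MPLang has been studied further by Barceló et al. [3, 4]. They give a normal form for the fragment without activation functions, and separate ReLU from eventually constant activation functions. Their separations hold for finitely many node colors. Ours must use infinitely many feature values, because they hold against all activation functions (Proposition 3.1).

Lower bounds on the depth of neural architectures are usually derived from communication complexity. Loukas [12] does so for graph neural networks, and Sanford et al. [16] and Chen et al. [5] for sequence models. These arguments count the bits in a message. In MPLang, a single number can carry any discrete input, so they do not apply. We do borrow two ideas from that area: pointer chasing [14] and round elimination [13]. We replace counting by Lebesgue's covering theorem. The consequence of that theorem which we need is essentially due to Dybowski and Górka [6].

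Real-valued messages were studied by Abelson [1], under differentiability assumptions. For merely continuous messages, Wagstaff et al. [18, 19] show that a *single* round of summation over $n$ numbers needs dimension $n$, both to represent the maximum and to approximate all continuous symmetric functions. Syed et al. [17] give recent lower bounds of the second kind. Such bounds do not automatically survive adaptivity. Indeed, Krieg, Novak and Ullrich [11] recover any vector in $\mathbb R^n$, to any precision, from $O(\log n)$ adaptively chosen continuous measurements. We know of no earlier depth hierarchy at a fixed radius that holds for all continuous activation functions.

Finally, Rosenbluth, Tönshoff and Grohe [15] show that ReLU networks with sum aggregation can uniformly approximate the maximum for bounded features, but not for unbounded ones. Theorem 6.1 concerns exact expressibility, on any interval and with any activation functions. Grohe and Rosenbluth [9] show that, for messages computed by standard feedforward networks, letting a message depend on its receiver increases uniform expressive power. Corollary 5.4 gives such a separation against all continuous activation functions.

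## 3 Models and languages

We recall GFMTs and MPLang from [7], define the radius, and introduce the protocols used in our lower bounds.

### 3.1 Graphs and transformers

Graphs are finite, undirected and loopless. We write $N(v)$ for the set of neighbors of a node $v$, and $\mathbb G_p$ for the class of graphs of degree at most $p$. A *star* consists of a center adjacent to one or more leaves.

A *feature map* $\chi$ assigns a vector in $\mathbb R^d$ to each node. A *GFMT* $T$ assigns a real number $T(G)(\chi)(v)$ to each graph $G$, feature map $\chi$ and node $v$. We abbreviate this number to $T(v)$. For a class $\mathbf G$ of graphs and $X\subseteq\mathbb R^d$, the *distance* between $T$ and $T'$ *over $\mathbf G$ and $X$* is the supremum of $|T(v)-T'(v)|$ over all nodes of graphs in $\mathbf G$ with features in $X$. All our lower bounds have $d=1$.

### 3.2 MPLang

Expressions are generated by
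$$e ::= 1 \mid P_i \mid ae \mid e+e \mid f(e) \mid \lozenge e,$$
where $1\le i\le d$, $a\in\mathbb R$, and $f:\mathbb R\to\mathbb R$ is continuous. The value $P_i(v)$ is the $i$-th component of $\chi(v)$, and $(\lozenge e)(v)=\sum_{u\in N(v)}e(u)$. The other operations act nodewise. In *ReLU-MPLang*, the only function $f$ is $\mathrm{ReLU}(x)=\max(0,x)$. We will often use
$$\tau(x)=\mathrm{ReLU}(x)-\mathrm{ReLU}(x-1)=\min(1,\max(0,x)).$$

The *depth* of $e$ is the nesting depth of $\lozenge$ in $e$. The *sums* of $e$ are its distinct subexpressions of the form $\lozenge g$. An MPNN with $L$ layers of width at most $w$ translates to an expression of depth at most $L$ with at most $Lw$ sums. Conversely, every ReLU-MPLang expression is computed by a ReLU-MPNN [7].

Minima can be written with ReLU, and products with squares. More generally, by Tietze's extension theorem and Kolmogorov's superposition theorem, every continuous function on a compact subset of $\mathbb R^d$ is defined by an expression of depth zero.

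### 3.3 Radius

The *$0$-view* of a node $v$ is $\chi(v)$. Its *$(r+1)$-view* consists of $\chi(v)$ and the multiset of the $r$-views of its neighbors. A GFMT $T$ has *radius $r$* if $T(v)$ is a function of the $r$-view of $v$, the same function for all graphs. Thus radius one allows access to the features of a node and of its neighbors, and nothing else.

An expression of depth $r$ has radius $r$. For finite feature domains the converse follows from a standard coding of multisets [20, 21].

**Proposition 3.1.** *Let $X$ be finite. Every GFMT of radius $r$ agrees, on all graphs with features in $X$, with an expression of depth $r$.*

*Proof.* Let $\kappa_0$ be an expression of depth zero that maps $X$ bijectively to $\{1,\dots,|X|\}$. Every real function on the positive integers extends to an activation function. Let $f(i)$ be the logarithm of the $i$-th prime, and put $\kappa_{r+1}=\kappa_0+|X|\exp(\lozenge f(\kappa_r))$. By unique factorization, $\kappa_r(v)$ is a positive integer that determines the $r$-view of $v$. One more activation function produces the required value. ∎

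### 3.4 Protocols

Let $A$ be a finite set and $I$ a compact interval. Intervals always have positive length. A *query* on inputs $y\in I^A$ is a function
$$y\mapsto\sum_{a\in A}q_a(y_a)$$
with each $q_a:I\to\mathbb R$ continuous. It is *symmetric* if all the $q_a$ are equal.

An *$(h,k)$-protocol* runs for $h$ rounds. In each round it chooses a list of queries, as an arbitrary function of the answers from earlier rounds, and receives their values on the input. It asks at most $k$ queries in total. The list of all answers is the *transcript*. A protocol *determines* a function if inputs with the same transcript have the same function value. A protocol is *symmetric* if it asks only symmetric queries.

Note that the choice of queries need not depend continuously on earlier answers. Our inductions need this freedom.

**Lemma 3.2.** *Let $e$ be an expression with $k$ sums, and consider a star with center $v$ and features in $I$.*

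1. *If $e$ has depth at most $2h-1$, then an $(h,k+1)$-protocol on the features of all nodes determines $e(v)$.*
2. *If $e$ has depth at most $2h$ and $\chi(v)$ is fixed, then a symmetric $(h,k)$-protocol on the features of the leaves determines $e(v)$.*

*Proof.* Let $s_1,\dots,s_k$ be the values of the sums of $e$ at $v$, and let $d_1,\dots,d_k$ be their depths. Put $s_0=\chi(v)$ and $d_0=0$. For a subexpression $g$ of depth $t$, we claim:

- $g(v)$ is a continuous function of the $s_j$ with $d_j\le t$;
- for a leaf $u$, the value $g(u)$ is a continuous function of $\chi(u)$ and the $s_j$ with $d_j\le t-1$.

Moreover, these functions depend only on $g$, and not on the leaf or the star. The claim follows by structural induction. In the only nontrivial case $g=\lozenge g'$, the value $g(v)$ is one of the $s_j$, and $g(u)=g'(v)$.

Hence each $s_i$ with $i\ge1$ is the answer to a symmetric query that is determined by the $s_j$ with $d_j\le d_i-2$. For part 1, ask in round $t$ for the $s_i$ with $d_i\in\{2t-2,2t-1\}$. For part 2, ask in round $t$ for those with $d_i\in\{2t-1,2t\}$. ∎

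## 4 Unbounded depth at radius two

Proposition 3.1 fails as soon as the features range over an interval.

**Theorem 4.1.** *For every $m\ge2$ there is a ReLU-MPLang expression $e_m$ of radius two and depth $m$, with $m$ sums and values in $[0,1]$, that has the following property. Let $e$ be any MPLang expression of depth less than $m$, with $k$ sums. Then some star with at most $16(k+2)^m$ leaves has two feature maps into $[-1,1]$ such that, at the center, $e$ takes the same value on both, while $e_m$ takes the values $0$ and $1$.*

In particular, $e$ is at distance at least $1/2$ from $e_m$ over all graphs, and no thresholding of $e$ yields the node classifier $e_m>1/2$. To achieve distance less than $1/2$ over $\mathbb G_p$ and $[-1,1]$, it needs $k>(p/16)^{1/m}-2$ sums.

The expressions iterate a soft-thresholding operation. Put
$$S(x,z)=\mathrm{ReLU}(\tau(x)-z)-\mathrm{ReLU}(\tau(-x)-z)$$
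and define
$$e_0=\tau(P_1),\qquad e_1=\tau(\lozenge P_1),\qquad e_{m+2}=\tau\Bigl(\lozenge S\bigl(P_1,\ \lozenge(e_m+1)-1\bigr)\Bigr).$$
Clearly $e_m$ has depth $m$, has $m$ sums, and takes values in $[0,1]$.

Consider the value of $\lozenge(e_m+1)-1$ at a neighbor $u$ of $v$. If $u$ has degree one, this value is $e_m(v)$. Otherwise it is at least $1$, and then $S$ vanishes. Hence
$$e_{m+2}(v)=f_v(e_m(v)),\qquad\text{where}\quad f_v(z)=\tau\Bigl(\sum_{u\in N(v),\ \deg u=1}S(\chi(u),z)\Bigr).\tag{1}$$
The function $f_v$ is determined by the $2$-view of $v$, so every $e_m$ has radius two.

For the lower bound, we remove the rounds of a protocol one at a time. The first round can be removed whenever one part of the input can cancel the effect of the other part on its answers.

**Lemma 4.2.** *Let $\Pi$ be an $(h,k)$-protocol on $I^{A'}\times I^{A''}$, with $h\ge1$. Write the vector of its first-round answers on $(y,z)$ as $Q'(y)+Q''(z)$. Let $J\subseteq I$ be a compact interval, let $Z\subseteq I^{A''}$, and let $c$ be a vector. Suppose that for every $y\in J^{A'}$ there is $z\in Z$ with $Q'(y)+Q''(z)=c$.*

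*Then there are a map $E:J^{A'}\to Z$ and an $(h-1,k)$-protocol $\Pi'$ on $J^{A'}$ whose transcript on $y$ determines the transcript of $\Pi$ on $(y,E(y))$. If $\Pi$ is symmetric, so is $\Pi'$.*

*Proof.* Choose $E(y)\in Z$ with $Q'(y)+Q''(E(y))=c$, in such a way that $E(y)$ depends only on $Q'(y)$. On all inputs $(y,E(y))$, the first round of $\Pi$ returns $c$. If $h=1$, we are done.

Otherwise, the second-round queries of $\Pi$ are the same on all these inputs. In its first round, $\Pi'$ asks for $Q'(y)$ together with the $A'$-parts of those queries. From $Q'(y)$ it knows $E(y)$, so it can evaluate the $A''$-part of any query by itself. It thus knows the second-round answers of $\Pi$. In each later round $t$, it asks for the $A'$-parts of the queries of round $t+1$ of $\Pi$. Each query of $\Pi$ gives rise to one query of $\Pi'$. ∎

To find parts that cancel, we rely on two classical facts of dimension theory [10]. The second is Lebesgue's covering theorem. The *order* of a cover is the largest number of its members that have a common point.

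**Covering Property.** Every open cover of a compact subset of $\mathbb R^k$ is refined by a finite closed cover of order at most $k+1$. Every finite closed cover of $[0,1]^{k+1}$ of order at most $k+1$ has a member that meets two opposite faces.

For one-dimensional cubes, a stronger form of the next lemma is [6, Theorem B].

**Lemma 4.3.** *Let $Y_1,\dots,Y_{k+1}$ be compact cubes of any finite dimensions, and let $f:Y_1\times\dots\times Y_{k+1}\to\mathbb R^k$ be continuous. Then there are $j$ and $c$ such that $f^{-1}(c)$ projects onto $Y_j$.*

*Proof.* By composing with space-filling curves $[0,1]\to Y_j$, we may assume that each $Y_j$ is $[0,1]$. Suppose the lemma fails. Then for each $c\in\mathbb R^k$ there are $t_1,\dots,t_{k+1}\in[0,1]$ such that $f^{-1}(c)$ avoids all the hyperplanes $x_j=t_j$. By compactness, the same holds for $f^{-1}(U_c)$, for some open neighborhood $U_c$ of $c$.

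Cover the image of $f$ by finitely many closed sets, with order at most $k+1$, each contained in some $U_c$. The preimage of each of these sets is split by the corresponding hyperplanes into finitely many disjoint closed pieces. No piece meets two opposite faces. Together, the pieces cover $[0,1]^{k+1}$ with order at most $k+1$, a contradiction. ∎

We apply this to pointer chasing. Let $A$ be the set of vertices of a complete rooted tree of height $h$, and give each vertex $a$ its own *address* $\alpha(a)\in[0,1]$. An input $y\in[0,1]^A$ *leads to $\beta$ along* a path $a_0,\dots,a_h$ descending from the root if
$$y_{a_t}=\alpha(a_{t+1})\ \text{ for } t<h,\qquad\text{and}\qquad y_{a_h}=\beta.$$
The other coordinates of $y$ are arbitrary.

**Lemma 4.4.** *Suppose every internal vertex has $k+1$ children. For every $(h,k)$-protocol on $[0,1]^A$, there are two inputs with the same transcript that lead, along the same path, to $0$ and to $1$.*

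*Proof.* By induction on $h$. For $h=0$ the transcript is empty, and we take the inputs $0$ and $1$.

Let $h\ge1$. Write an input as $(y_{a_0},y^1,\dots,y^{k+1})$, where $y^j$ is its restriction to the subtree of the $j$-th child of the root $a_0$. Padded with zeros, the first-round answers form a vector
$$Q_0(y_{a_0})+Q_1(y^1)+\dots+Q_{k+1}(y^{k+1})\in\mathbb R^k.$$
Apply Lemma 4.3 to $Q_1+\dots+Q_{k+1}$. We obtain $j$ and $c$ such that every $y^j$ can be completed, on the other subtrees, to make this sum equal to $c$.

Let $a_1$ be the $j$-th child and $A'$ its subtree. Let $Z$ consist of the assignments to $A\setminus A'$ that give the root the value $\alpha(a_1)$. Lemma 4.2 applies with $J=[0,1]$ and the vector $Q_0(\alpha(a_1))+c$, and yields $E$ and $\Pi'$. By induction, two inputs $y,y'$ on $A'$ have the same $\Pi'$-transcript and lead to $0$ and $1$ along the same path. Then $(y,E(y))$ and $(y',E(y'))$ are as required. ∎

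It remains to store the pointers in a star, so that the function $f_v$ in (1) looks them up.

*Proof of Theorem 4.1.* Let $h=\lfloor m/2\rfloor$. Take the complete tree of height $h$ with $k+2$ children per internal vertex. It has $M\le2(k+2)^h$ vertices. Number them $0,\dots,M-1$, with the root numbered $0$, and put $\alpha(i)=i/M$.

We encode $y\in[0,1]^M$ in a star with center $v$. For each $i\ge1$, the star has $M$ groups of four leaves, with features
$$\frac{i+y_i}{M},\qquad\frac{i-y_i}{M},\qquad-\frac iM,\qquad-\frac iM.$$
If $m$ is even, the center gets the feature $y_0$. If $m$ is odd, the center gets the feature $0$, and we add $M$ leaves with feature $y_0/M$. All features lie in $[-1,1]$. The number of leaves is at most $4M^2\le16(k+2)^m$.

Let $1\le j<M$. At $z=j/M$, the leaves belonging to $i\ge1$ contribute
$$\mathrm{ReLU}(i-j+y_i)+\mathrm{ReLU}(i-j-y_i)-2\,\mathrm{ReLU}(i-j)$$
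to the sum in (1). This equals $y_i$ if $i=j$, and $0$ otherwise. The additional leaves for odd $m$ contribute $\mathrm{ReLU}(y_0-j)=0$. Thus $f_v(\alpha(j))=y_j$.

For even $m$ we have $e_0(v)=y_0$. For odd $m$ we have $e_1(v)=y_0$, since the features in each group of four add up to zero. In both cases, (1) shows that $e_m(v)$ is obtained by applying $f_v$ to $y_0$ exactly $h$ times. So $e_m(v)=\beta$ whenever $y$ leads to $\beta$.

By Lemma 3.2, using part 1 for even $m$ and part 2 for odd $m$, an $(h,k+1)$-protocol on the features determines $e(v)$. Each feature is a continuous function of a single coordinate of $y$, so this is also an $(h,k+1)$-protocol on $y$. Lemma 4.4 now provides the two feature maps. ∎

**Other architectures.** Lemmas 4.2 and 4.4 use only one property of summation: the answer to a query on a disjoint union of index sets is a continuous function of the answers on the parts. They therefore remain true if queries may also take maxima or minima.

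Now consider a network with continuous message and update functions, receiver-dependent messages, global readouts, and sum, mean, maximum or minimum aggregation. On a fixed star with a fixed center feature, each layer amounts to one round of such queries, and the number of queries does not depend on the star. By the same proof, every such network with at most $h$ layers is at distance at least $1/2$ from $e_{2h+1}$.

## 5 Approximation at radius one

The expressions $e_m$ rely on neighbors of degree one, which hear the center and nobody else. A GFMT of radius one must be computed correctly whatever else is attached to the neighbors. We show that suitable attachments drown out all feedback.

**Theorem 5.1.** *Let $X\subseteq\mathbb R^d$ be compact and path-connected, and let $T$ be a GFMT of radius one. Let $e$ be an expression with $k$ sums, at distance at most $\varepsilon$ from $T$ over all graphs and $X$. Then, for every $p\ge1$ and $\eta>0$, some expression of depth at most one, with at most $k$ sums, is at distance at most $\varepsilon+\eta$ from $T$ over $\mathbb G_p$ and $X$.*

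Unlike in Theorem 4.1, the number of sums does not grow with $p$.

We will arrange that a neighbor with feature $x$ always receives nearly the same total message $c(x)$. This total must be continuous in $x$. It must also be chosen one coordinate at a time, since later messages depend on earlier totals. Two geometric lemmas make this possible.

We use the maximum norm on $\mathbb R^k$. A *convex body* is a compact convex set with nonempty interior. For $0<\lambda\le1$, a point $b$ of a convex body $C$ is *$\lambda$-deep* if $b-\lambda(z-b)\in C$ for all $z\in C$. Taking $z$ in the interior shows that such a point is itself interior.

Let $C_i$ be the projection of $C$ to the first $i$ coordinates. We define $b(C)=(b_1,\dots,b_k)$ by letting $b_i$ be the midpoint of the slice
$$\{t\in\mathbb R:(b_1,\dots,b_{i-1},t)\in C_i\}.$$

**Lemma 5.2.** *The point $b(C)$ is $3^{-k}$-deep in $C$. Its coordinate $b_i$ depends only on $C_i$, and does so continuously in the Hausdorff metric.*

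*Proof.* We show by induction that $(b_1,\dots,b_i)$ is $3^{-i}$-deep in $C_i$ and is a continuous function of $C_i$. The case $i=0$ is trivial.

For the step, put $\lambda=3^{-(i-1)}$ and translate so that $(b_1,\dots,b_i)=0$. Let $(z,t)\in C_i$ with $z\in\mathbb R^{i-1}$. By induction, $(-\lambda z,t')\in C_i$ for some $t'$. By convexity, $(0,t'')\in C_i$ for $t''=(\lambda t+t')/(1+\lambda)$. The slice is symmetric about $0$, so also $(0,-t'')\in C_i$. Hence
$$-\frac{\lambda}{2+\lambda}(z,t)=\frac1{2+\lambda}(-\lambda z,t')+\frac{1+\lambda}{2+\lambda}(0,-t'')\in C_i.$$
Since $\lambda/(2+\lambda)\ge3^{-i}$, the origin is $3^{-i}$-deep.

As $(b_1,\dots,b_{i-1})$ is interior to $C_{i-1}$, the line above it meets the interior of $C_i$. So all points of the slice, except its endpoints, are interior to $C_i$. Under small perturbations of a point and of a convex body, interior points stay inside and exterior points stay outside. The endpoints of the slice, and hence its midpoint, therefore vary continuously. ∎

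The next lemma is in the spirit of the Shapley–Folkman lemma. Connectedness turns the usual approximate conclusion into an exact one. It is essential that the bound on $L$ does not depend on $K$.

**Lemma 5.3.** *Let $K\subseteq\mathbb R^k$ be compact and path-connected, with nonempty interior. Let $b$ be $\lambda$-deep in $\operatorname{conv}K$, and let $L\ge1+4k^2(k+1)/\lambda$ be an integer. Then for every $z\in K$, the point $Lb-z$ is a sum of $L-1$ points of $K$.*

*Proof.* Translate so that $b=0$, and put $n=L-1$. Choose $u_1,\dots,u_k\in K$ with maximal absolute determinant, and use them as a basis. By Cramer's rule, $K\subseteq[-1,1]^k$.

The $2k$ points $\pm\lambda u_i$ lie in $\operatorname{conv}K$. By Carathéodory's theorem, they lie in the convex hull of points $z_0,\dots,z_r\in K$ with $r<2k(k+1)$. Each $a$ in the cube $D=[-\lambda/k,\lambda/k]^k$ is the convex combination of the points $\pm\lambda u_i$ with weights $1/(2k)\pm a_i/(2\lambda)$. Thus $a=\sum_jw_j(a)z_j$ for a probability vector $w(a)$ that is continuous in $a$.

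Take a path $\gamma:[0,r]\to K$ with $\gamma(j)=z_j$. For $1\le j\le r$ put $W_j=n(w_0(a)+\dots+w_{j-1}(a))$, and define
$$\Gamma(a)=\sum_{i=1}^n\gamma\Bigl(\sum_{j=1}^r\tau(i-W_j)\Bigr).$$
This is a sum of $n$ points of $K$, and it is continuous in $a$.

Consider the step function on $[0,n]$ whose value at $t$ is $z_\ell$, where $\ell$ is the number of $j$ with $W_j\le t$. Its integral is $na$. If the interval $(i-1,i)$ contains no $W_j$, then the step function equals the $i$-th term of $\Gamma(a)$ there. This fails for at most $r$ values of $i$, so $\|\Gamma(a)-na\|\le2r$.

Since $(2r+1)/n\le\lambda/k$, the continuous map $a\mapsto(na-\Gamma(a)-z)/n$ sends $D$ into itself. By Brouwer's theorem it has a fixed point, and there $\Gamma(a)=-z$. ∎

*Proof of Theorem 5.1.* We may assume $k\ge1$. List the sums $\lozenge g_1,\dots,\lozenge g_k$ of $e$ by nondecreasing depth, and let $s(v)\in\mathbb R^k$ be the vector of their values at $v$. Replacing outermost sums by variables gives continuous functions $F_i$ and $H$, defined by expressions without $\lozenge$, such that
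$$g_i(v)=F_i(\chi(v),s(v)),\qquad e(v)=H(\chi(v),s(v)).$$
Here $F_i$ reads only the first $i-1$ coordinates of $s(v)$. With $F=(F_1,\dots,F_k)$, every node $w$ satisfies
$$s(w)=\sum_{u\in N(w)}F(\chi(u),s(u)).\tag{2}$$
Put $L=1+4k^2(k+1)3^k$ and $\Delta=pL$.

*Stability.* There is $\delta\in(0,1]$ with the following property. Let $v$ be a node of a graph in $\mathbb G_\Delta$ with features in $X$. Let $\hat s$ assign vectors to the nodes so that (2) holds for $\hat s$, up to an error of norm at most $\Delta\delta$, at all nodes within distance $k$ of $v$. Then
$$|H(\chi(v),\hat s(v))-e(v)|\le\eta.\tag{3}$$

To see this, we show by induction on $i$ that, at nodes within distance $k-i$ of $v$, the first $i$ coordinates of $s$ and $\hat s$ are bounded by some $R_i$ and differ by at most some $\omega_i(\delta)$. Here $R_i$ and $\omega_i$ depend only on $e$, $X$ and $\Delta$, and $\omega_i(\delta)\to0$ as $\delta\to0$. The step holds because (2) has at most $\Delta$ terms, and $F_i$ is bounded and uniformly continuous on $X\times[-R_{i-1},R_{i-1}]^{i-1}$. Uniform continuity of $H$ on $X\times[-R_k,R_k]^k$ then gives (3) for small $\delta$. We fix such a $\delta$.

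*The totals.* A *configuration* is a tuple $y\in X^n$ with $1\le n\le p$. It describes a node with feature $y_1$ that has one distinguished neighbor, and $n-1$ further neighbors with features $y_2,\dots,y_n$. We define $c:X\to\mathbb R^k$ by
$$
\begin{aligned}
\varphi(x)&=F(x,c(x)),\\
\mu(x,y)&=F\bigl(y_1,\ \varphi(x)+\varphi(y_2)+\dots+\varphi(y_n)\bigr),\\
K_n(x)&=\{\mu(x,y):y\in X^n\}+[-\delta,\delta]^k,\\
c(x)&=L\sum_{n=1}^p b\bigl(\operatorname{conv}K_n(x)\bigr).
\end{aligned}
$$
This is not circular. The first $i$ coordinates of $\mu$ involve only $c_1,\dots,c_{i-1}$, and by Lemma 5.2 they suffice to define $c_i$.

If $c_1,\dots,c_{i-1}$ are continuous, then the first $i$ coordinates of $\mu$ are uniformly continuous on $X\times X^n$. The projection of $\operatorname{conv}K_n(x)$ to these coordinates is then a convex body that varies continuously with $x$. By Lemma 5.2, $c_i$ is continuous. Hence $c$ and $\varphi$ are continuous.

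Each $K_n(x)$ is compact and path-connected, with nonempty interior. By Lemmas 5.2 and 5.3, the point $L\,b(\operatorname{conv}K_n(x))$ is a sum of $L$ points of $K_n(x)$, one of which can be prescribed. We add these sums over $n$. It follows that for every $x\in X$ and every configuration $y^1$, there are configurations $y^2,\dots,y^\Delta$ with
$$\Bigl\|c(x)-\sum_{j=1}^{\Delta}\mu(x,y^j)\Bigr\|\le\Delta\delta.\tag{4}$$

*The expression.* With $P=(P_1,\dots,P_d)$, put
$$e'=H\bigl(P,\lozenge\varphi_1(P),\dots,\lozenge\varphi_k(P)\bigr).$$
By Section 3.2, each $\varphi_i$ is defined on $X$ by an expression of depth zero. So $e'$ has depth at most one and at most $k$ sums.

Let $v$ be a node of a graph in $\mathbb G_p$ with features in $X$. We build a possibly infinite tree. Its root $v'$, at level $0$, is a copy of $v$, and the children of $v'$ are copies of the neighbors of $v$. Now let $u$ be a node at an odd level, with feature $x$. Let $y^1$ be the configuration of its parent, with $u$ as the distinguished neighbor. Take $y^2,\dots,y^\Delta$ as in (4). For each of these configurations, give $u$ one child, whose feature and children are as the configuration prescribes. Continue in the same way at the next odd level. All degrees in this tree are at most $\Delta$.

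Define $\hat s(u)=c(\chi(u))$ at odd levels, and $\hat s(w)=\sum_{u\in N(w)}\varphi(\chi(u))$ at even levels. At even levels, $\hat s$ satisfies (2) exactly, by the definition of $\varphi$. At odd levels, it satisfies (2) up to $\Delta\delta$, by (4).

Now delete all levels beyond $k+1$, keeping the values of $\hat s$. In the resulting finite tree, (3) applies at $v'$. Since $H(\chi(v'),\hat s(v'))=e'(v)$, we get $|e'(v)-e(v')|\le\eta$. Moreover $|e(v')-T(v')|\le\varepsilon$ by assumption, and $T(v')=T(v)$ because $T$ has radius one. Hence $|e'(v)-T(v)|\le\varepsilon+\eta$. ∎

Theorem 5.1 turns lower bounds for one round into lower bounds for all depths. For example, let
$$T_{\rm var}(v)=\sum_{u\in N(v)}|\chi(u)-\chi(v)|.$$
At the center of a star this equals $\lozenge|P_1-\lozenge P_1|$, so protocols on stars alone cannot show it to be hard.

**Corollary 5.4.** *No MPLang expression is at finite distance from $T_{\rm var}$ over all graphs and $[0,1]$.*

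*Proof.* Suppose an expression with $k$ sums is at distance $\varepsilon<\infty$. Take the tree of height one with root $0$ and children $1,\dots,k+2$. Put $M=k+3$ and $\alpha(i)=i/M$, and fix an integer $R>\varepsilon+1$.

Encode $y\in[0,1]^M$ in a star whose center $v$ has feature $y_0$. For each $i\ge1$, the star has $RM$ pairs of leaves with features $(i\pm y_i)/M$. If $y_0=\alpha(j)$ with $j\ge1$, then
$$T_{\rm var}(v)=2Ry_j+2R\sum_{i=1}^{M-1}|i-j|.$$
By Theorem 5.1, some expression $e'$ of depth at most one, with at most $k$ sums, has error at most $\varepsilon+1$ on this star. By Lemmas 3.2 and 4.4 with $h=1$, it takes the same value on two inputs on which $T_{\rm var}$ differs by $2R>2(\varepsilon+1)$. This is a contradiction. ∎

## 6 Exact expressibility at radius one

We now turn to exact expressibility without a degree bound. We first treat the GFMT $T_{\max}(v)=\max_{u\in N(v)}\chi(u)$, which is called $T_3$ in [7].

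**Theorem 6.1.** *The GFMT $T_{\max}$ is not expressible in MPLang. More precisely, let $I$ be a compact interval, and let $e$ have $k$ sums and depth at most $2h$. Then $e$ differs from $T_{\max}$ at the center of the star with $hk+1$ leaves, for some features in $I$.*

We also show that the expression in Theorem 5.1 must be allowed to depend on $p$. Feedback can still give a node an upper bound on the degrees of its neighbors, and this is sometimes useful. For features in $[0,1]$, and with $1/0=\infty$, define
$$T_{\rm inv}(v)=\min\Bigl(\deg v,\ \sum_{u\in N(v)}\Bigl(\frac1{\chi(u)}-1\Bigr)\Bigr).$$
Other features are first truncated by $\tau$. This GFMT has radius one.

**Proposition 6.2.** *The GFMT $T_{\rm inv}$ is expressible at depth three. No expression of depth at most two is at finite distance from it over all graphs and $[0,1]$.*

Both proofs use a special case of a theorem of Banakh, Jabłońska and Jabłoński [2], for which we include a short argument. Given a continuous map $\varphi$ into $\mathbb R^k$ and an interval $J$ in its domain, let $V(J)$ be the linear span of the differences $\varphi(x)-\varphi(x')$ with $x,x'\in J$.

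**Lemma 6.3.** *There are a vector $w$ and a neighborhood $U$ of $0$ in $V(J)$ such that every point of $w+U$ is a sum of $k$ points of $\varphi(J)$.*

*Proof.* Let $\ell=\dim V(J)\le k$. The case $\ell=0$ is trivial. Otherwise, choose paths $\gamma_1,\dots,\gamma_\ell:[0,1]\to\varphi(J)$ whose displacements $u_i=\gamma_i(1)-\gamma_i(0)$ form a basis of $V(J)$. Extend them to $\mathbb R$ by $\gamma_i(t+1)=\gamma_i(t)+u_i$.

The map $\Gamma(t)=\sum_i(\gamma_i(t_i)-\gamma_i(0))$ from $\mathbb R^\ell$ to $V(J)$ differs from the linear isomorphism $t\mapsto\sum_it_iu_i$ by a bounded continuous map. By Brouwer's theorem it is onto. Hence countably many translates of the compact set $\Gamma([0,1]^\ell)$ cover $V(J)$. By Baire's theorem, this set has nonempty interior in $V(J)$. Finally, add $k-\ell$ fixed summands. ∎

*Proof of Theorem 6.1.* By Lemma 3.2, it suffices to show that for $n>hk$, and for any compact interval $I$, no symmetric $(h,k)$-protocol on $I^n$ determines the maximum. We use induction on $h$. For $h=0$ the transcript is empty, while the maximum is not constant.

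Let $h\ge1$, and suppose such a protocol exists. Padded with zeros, its first-round answers are $\sum_a\varphi(y_a)$ for a continuous $\varphi:I\to\mathbb R^k$. Replace $I$ by a compact subinterval on which $\dim V$ is minimal. Then $V(J)=V(I)$ for every subinterval $J$. Let $I^-$ be the left half of $I$, and let $t$ be the right endpoint of $I$. Take $w$ and $U$ from Lemma 6.3, applied to $I^-$.

Choose a compact interval $J\subseteq I\setminus I^-$ ending at $t$, so short that
$$\sum_{a=1}^{n-k}\bigl(\varphi(t)-\varphi(y_a)\bigr)\in U\qquad\text{for all }y\in J^{n-k}.$$
For every such $y$, there is then $z\in(I^-)^k$ with
$$\sum_a\varphi(y_a)+\sum_a\varphi(z_a)=w+(n-k)\varphi(t).$$
Apply Lemma 4.2 with $Z=(I^-)^k$. It yields a symmetric $(h-1,k)$-protocol on $J^{n-k}$ that determines the maximum of $(y,E(y))$. This is the maximum of $y$, because $J$ lies to the right of $I^-$. Since $n-k>(h-1)k$, we have contradicted the induction hypothesis. ∎

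*Proof of Proposition 6.2.* Put $D=1+\lozenge\lozenge1$ and $f(t)=1/\max(1,t)$. The expression $g=D\cdot f(D\cdot\tau(P_1))-1$ has depth two. At a node $u$ with feature $x\in[0,1]$, its value is $\min(D(u)-1,\,1/x-1)$. If $u\in N(v)$, then $D(u)-1\ge\deg v$. Truncating the nonnegative terms in $T_{\rm inv}(v)$ at levels of at least $\deg v$ does not change the result. Hence $T_{\rm inv}=\min(\lozenge1,\lozenge g)$.

Now let $e$ have $k$ sums and depth at most two. Consider stars of all sizes whose center $v$ has feature $1$. By the proof of Lemma 3.2, there is one continuous map $\varphi:[0,1]\to\mathbb R^k$ such that $\sum_{u\in N(v)}\varphi(\chi(u))$ determines $e(v)$ on all these stars.

Choose $0<a<1$ with $V([a,1])=V((0,1])$, and apply Lemma 6.3 to $[a,1]$. By continuity at $0$, we have $\varphi(t)-\varphi(2t)\in U$ for all small $t>0$. So there are $z,z'\in[a,1]^k$ with
$$\varphi(t)+\sum_i\varphi(z_i)=\varphi(2t)+\sum_i\varphi(z'_i).$$
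Take the stars with leaf features $(t,z)$ and $(2t,z')$. Add to both the same number of leaves with feature $1$, so many that the degree exceeds the sum in the definition of $T_{\rm inv}$. Then $e$ agrees at the two centers. The values of $T_{\rm inv}$ differ by at least $1/(2t)-k/a$, which tends to infinity as $t\to0$. ∎

## 7 Concluding remarks

With real features, the radius of a GFMT does not bound the number of rounds it needs. A node can only receive a fixed number of sums per round, and which sums are worth receiving may depend on those received before. Theorems 4.1 and 5.1 show that radius two is exactly where saving rounds can force the number of sums needed for approximation to grow with the degree.

We do not know whether the exponent $1/m$ in Theorem 4.1 is optimal. Over $\mathbb G_p$ and $[-1,1]$, the expression $e_m$ can be rewritten at depth two with $O(p)$ sums, by using the power sums of the features of the neighbors of degree one. Is a number of sums linear in $p$ already necessary at depth $m-1$?

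At radius one, we have not determined the depth needed for exact expressibility over all graphs. Proposition 6.2 shows that depth three can be necessary. Is every GFMT of radius one that is expressible in MPLang also expressible at depth three?
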